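# The Laws of Dual-Indeterminate Provenance Have No Finite Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Grädel and Tannen assign a provenance polynomial to a first-order sentence by passing to negation normal form and evaluating in a semiring with dual indeterminates. Call an equation in $\vee,\wedge,\neg,\top,\bot$ a *provenance law* if it can be applied anywhere in a sentence, including under negations, without changing this polynomial.

We show that these laws have no basis with a bounded number of variables. For every $m\ge3$ we construct a law of size $O(m)$ that does not follow from the laws with fewer than $m$ variables. The same construction gives laws of size polynomial in $n$ that follow from one fixed finite set of laws, but need $2^{\Omega(n)}$ rewriting steps from any finite set. It also shows that it is NP-hard to decide whether two polynomials, given by terms, are the provenance of a sentence and of its negation under a model-compatible interpretation. In contrast, finitely many laws and one cancellation rule are complete.

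## 1 Introduction

Semiring provenance for positive queries comes with a short list of safe rewriting rules. Green, Karvounarakis and Tannen [10] showed that the usual identities of union and join amount to the axioms of commutative semirings.

Grädel and Tannen [8] extended the framework to full first-order logic. They push negations to the atoms, and annotate a fact and its negation with tokens $x,\bar x$ that satisfy $x\bar x=0$. Their semantics respects associativity, commutativity and the De Morgan laws, while several other classical equivalences fail. They also prove consistency and completeness conditions that relate the value of a sentence to that of its negation, and they remark that every dual polynomial is the provenance of some sentence. Three questions arise.

1. Can the list of valid equivalences be completed by finitely many further laws?
2. When a finite list does prove an equivalence, how long must the derivation be?
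3. Which *pairs* of polynomials are the provenance of a sentence and of its negation?

The answer to the first question is no (Theorem 15). Among the semirings listed in [8], exactly the distributive lattices have finitely based laws (Corollary 17). For the second question, every finite calculus of laws that contains a certain basic set has exponentially long derivations and a PSPACE-hard derivability problem (Theorem 19). For the third, recognizing the pairs that arise from model-compatible interpretations is NP-hard, even among consistent and complete pairs (Theorem 20).

In later work, Grädel and Tannen [9] note that the value of $\varphi$ does not determine that of $\neg\varphi$, and they evaluate games for both players at once. We use the same pairs of values. For lattices this construction goes back to Kalman [13]. The identities of other treatments of negation are studied in [2, 6]. Badia et al. [3] study containment and equivalence in the semantics of [8] for unions of conjunctive queries with negated atoms. We know of no earlier work on the finite basis question for this semantics.

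Two known negative results are related to ours but do not imply it. Tropical semirings have no finite basis of identities [1], whereas the identities of provenance polynomials are just the commutative semiring axioms. Trakhtenbrot's theorem rules out an effective calculus for equivalence with quantifiers, but it does so already for Boolean semantics. Our laws are quantifier-free, and their validity is in coNP.

### 1.1 Rewriting Under Negation

The formulae $x\wedge(y\vee z)$ and $(x\wedge y)\vee(x\wedge z)$ have the same provenance. Their negations have provenance $\bar x+\bar y\bar z$ and $(\bar x+\bar y)(\bar x+\bar z)$. Distributivity is therefore unsafe under a negation.

A law has to preserve two polynomials, one of which is computed with the roles of sum and product exchanged. One might expect that only trivial equations survive. However,

$$(y_1\wedge y_2)\vee\big((x\vee y_2)\wedge(x\vee y_3)\big)\vee(y_3\wedge y_4)\vee\big((x\vee y_4)\wedge(x\vee y_1)\big)$$

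keeps both polynomials when the indices are shifted cyclically.

**Remark.** Our lower bounds on rewriting concern equations that may be applied at every position. One can instead convert the whole formula to negation normal form and then use the semiring axioms and $x\bar x=0$. Theorem 15 shows that no finite set of equations can replace this detour.

### 1.2 Intermezzo: Factoring Without Subtraction

The polynomial $1-z+z^2$ has a negative coefficient, but its product with $1+z$ has none. This is a classical source of non-unique factorization in $\mathbb N[z]$ (see [4]). Such hidden factors also underlie Wilkie's identity for exponentiation [14] and Gurevič's theorem that the identities of exponentiation have no finite basis [11]. We borrow the device from there.

We arrange $m$ hidden factors in a cycle, so that each can be made nonnegative by either of two neighbouring multipliers. The multipliers can then be distributed in exactly two ways. The provenance of the *negation* forces every formula to display one of the two distributions, and a law with few variables cannot switch between them.

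## 2 Provenance Laws

### 2.1 Pairs of Values

Fix a countably infinite set $X$ of *letters*, which also serve as positive tokens. The semiring $\mathbb N[X,\bar X]$ is the quotient of $\mathbb N[X\cup\bar X]$ by the equalities $x\bar x=0$. Its elements are the polynomials in which no monomial contains complementary tokens.

Let $K$ be a commutative semiring. A $K$-interpretation $\pi$ maps the ground literals over a finite non-empty universe to $K$. It extends to formulae in negation normal form, with $\vee,\exists$ read as sums, $\wedge,\forall$ as products, and equality literals as $0$ or $1$. Other formulae are first put into that normal form. We read $\top$ as $\forall x\,(x=x)$ and $\bot$ as its negation.

We call $\pi$ *consistent* if $\pi(L)\pi(\neg L)=0$ for all literals $L$. It is *model-compatible* if $K=\mathbb N[X,\bar X]$ and each fact and its negation receive a pair of the form $(x,\bar x)$, $(1,0)$ or $(0,1)$. Giving the true literals of a model the value $1\in\mathbb N$, and the others $0$, counts proof trees [8].

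**Definition 1.** The algebra $K^\pm$ consists of the pairs $(c,d)\in K^2$ with $cd=0$. Its constants are $\top=(1,0)$ and $\bot=(0,1)$, and its operations are

$$(c,d)\vee(c',d')=(c+c',dd'),\qquad (c,d)\wedge(c',d')=(cc',d+d'),\qquad \neg(c,d)=(d,c).$$

For consistent $\pi$, the pair $(\pi[\![\varphi]\!],\pi[\![\neg\varphi]\!])$ is computed compositionally in $K^\pm$, with quantifiers acting as finite disjunctions and conjunctions.

**Definition 2.** A *term* is built from letters, $\top$ and $\bot$ with $\vee,\wedge,\neg$. We write $(s^+,s^-)$ for the value of a term $s$ in $\mathbb N[X,\bar X]^\pm$ under $x\mapsto(x,\bar x)$. An equation $s\approx t$ is a **provenance law** if $s^+=t^+$ and $s^-=t^-$. It is a **law of $K$** if it is an identity of $K^\pm$.

A *step* by $s\approx t$ replaces one occurrence of $\sigma(s)$ in a term by $\sigma(t)$, or conversely, for some substitution $\sigma$. A *derivation* is a sequence of steps. This is the usual notion of consequence in equational logic. A *basis* is a set of laws from which all the laws in question can be derived.

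### 2.2 Weights and a Characterization

We view terms as trees and identify a node with the subterm rooted there.

**Definition 3.** Let $\alpha$ be a truth assignment to the letters. A child of a binary node *agrees* with that node if both have the same truth value under $\alpha$. The **weight** $s_\alpha\in\mathbb N[X]\setminus\{0\}$ is defined as follows.

- $x_\alpha=x$, $\top_\alpha=\bot_\alpha=1$, and $(\neg s)_\alpha=s_\alpha$.
- The weight of a false disjunction or a true conjunction is the product of the weights of its two children.
- The weight of a true disjunction or a false conjunction is the sum of the weights of its agreeing children.

A node is **$\alpha$-active** if, on the path to it from the root, every child of a binary node agrees with its parent.

**Proposition 4.**

(a) *In $K^\pm$, give each letter $x$ the value $(c_x,0)$ if it is true under $\alpha$, and $(0,c_x)$ otherwise. Then $s$ has the value $(s_\alpha(c),0)$ if it is true under $\alpha$, and $(0,s_\alpha(c))$ otherwise.*

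(b) *Let $\beta(x)$ be the truth value of $\sigma(x)$ under $\alpha$. Then $\sigma(s)_\alpha$ is obtained from $s_\beta$ by substituting $\sigma(x)_\alpha$ for each $x$.*

(c) *A letter $x$ occurs in $s_\alpha$ if and only if it labels an $\alpha$-active leaf. The number of such leaves is at most $(\partial s_\alpha/\partial x)(1,\dots,1)$.*

**Proof:** All three parts follow by induction on $s$. For (c), use the product rule and the fact that every weight is at least $1$ at $(1,\dots,1)$. ∎

**Proposition 5.** *The following are equivalent.*

(a) *$s\approx t$ is a provenance law.*

(b) *$s\approx t$ is a law of every commutative semiring.*

(c) *Replacing an instance of $s$ by the corresponding instance of $t$, anywhere in a first-order sentence, preserves its value under all consistent interpretations.*

(d) *Every such replacement preserves the number of proof trees in every finite model.*

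(e) *Under every $\alpha$, the terms $s$ and $t$ have the same truth value and the same weight.*

**Proof:** Every assignment $x\mapsto(c_x,d_x)\in K^\pm$ induces a homomorphism $\mathbb N[X,\bar X]\to K$, so (a) implies (b). Compositionality gives (c), and (d) is a special case of (c).

Assume (d). A disjunction of $c\ge1$ copies of $\top$ has the pair $(c,0)$ in $\mathbb N^\pm$, and its negation has $(0,c)$. Substitute such sentences for the letters, and count the proof trees of the resulting instances and of their negations. By Proposition 4(a), the truth values agree and the weights agree at all positive integer points. This gives (e).

Assume (e). For each $\alpha$, send the tokens that are false under $\alpha$ to $0$ and erase the remaining bars. By Proposition 4(a), this homomorphism identifies $s^+$ with $t^+$ and $s^-$ with $t^-$. It is injective on the monomials that survive, and every monomial survives for some $\alpha$. Hence (a) holds. ∎

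The proof also shows that the laws of $K$ are exactly the provenance laws whenever $\mathbb N$ embeds into $K$. By (e), being a provenance law is in coNP. Indeed, distinct weights of terms of size at most $N$ differ at a point with coordinates in $\{0,\dots,N\}$.

### 2.3 A Finite Calculus with One Rule

Let $\Sigma_0$ consist of associativity and commutativity of $\vee$ and $\wedge$, the De Morgan laws, the equations

$$x\vee\bot\approx x,\qquad x\wedge\top\approx x,\qquad\neg\neg x\approx x,\qquad\neg\top\approx\bot,$$

and the following four equations:

$$\begin{aligned}
\top\vee(x\wedge(y\vee z))&\approx\top\vee(x\wedge y)\vee(x\wedge z), &&\text{(D)}\\
\top\vee(x\wedge\bot)&\approx\top, &&\text{(Z)}\\
\top\vee(x\wedge y\wedge\neg y)&\approx\top, &&\text{(N)}\\
(\top\vee z)\wedge(x\vee y)&\approx((\top\vee z)\wedge x)\vee((\top\vee z)\wedge y). &&\text{(W)}
\end{aligned}$$

All of these are provenance laws. For the last four, use that $\top\vee s$ has the pair $(1+s^+,0)$.

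**Proposition 6.** *If $s^+=t^+$, then $\top\vee s\approx\top\vee t$ is derivable from $\Sigma_0$.*

**Proof:** Put $s$ into negation normal form and work modulo associativity and commutativity. Regard $\top\vee s$ as a list of disjuncts that are not themselves disjunctions. A disjunct that contains $\vee$ has the form $x\wedge(y\vee z)$. By (D), it can be replaced by two disjuncts, each with fewer occurrences of $\vee$. This process terminates.

Now use (Z), (N) and the unit laws to delete the disjuncts that contain $\bot$ or complementary literals, and to remove redundant conjuncts $\top$. Apart from the leading $\top$, the remaining disjuncts list the monomials of $s^+$ with their multiplicities. The term $t$ yields the same list. ∎

**Corollary 7.** *The provenance laws are exactly the equations obtained from $\Sigma_0$ by equational logic and the following rule: from $\top\vee s\approx\top\vee t$ and $\top\vee\neg s\approx\top\vee\neg t$, infer $s\approx t$.*

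**Proof:** The rule is sound because addition in $\mathbb N[X,\bar X]$ is cancellative. For a provenance law, Proposition 6 supplies both premises. ∎

We shall see that this rule cannot be replaced by finitely many equations.

## 3 A Family of Laws

### 3.1 Demands and Allocations

**Definition 8.** A **demand system** $D$ consists of a finite set $J$ of *items*, *agents* $1,\dots,m$ with $m\ge1$, and for each agent $i$ a finite list $C_{i1},C_{i2},\dots$ of non-empty subsets of $J$, its *demands*. An **allocation** is a tuple $\mathbf S=(S_1,\dots,S_m)$ of pairwise disjoint subsets of $J$ such that each $S_i$ meets every demand of $i$.

Take distinct letters $w$, $z_j$ for $j\in J$, and $a_i,b_i$ for each agent $i$. Define the following polynomials in $\mathbb Z[X]$:

$$\ell_S=\prod_{j\in S}(1+z_j),\qquad
\kappa_C=\Big(\sum_{j\in C}(z_j+z_j^{-1})-1\Big)\prod_{j\in C}z_j,\qquad
q_i=1+\sum_{e\ge1} w^e\kappa_{C_{ie}}.$$

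**Proposition 9.** *The polynomial $\ell_S\kappa_C$ has nonnegative coefficients if and only if $S$ meets $C$. Hence $\ell_Sq_i\in\mathbb N[X]$ if and only if $S$ meets every demand of $i$.*

**Proof:** Suppose $S\cap C=\emptyset$. Setting $z_j=0$ for $j\in S$ turns $\ell_S\kappa_C$ into $\kappa_C$, in which $\prod_{j\in C}z_j$ has coefficient $-1$. If instead $j\in S\cap C$, then

$$(1+z_j)\kappa_C=\Big(z_j^2+z_j^{-1}+(1+z_j)\sum_{j'\in C\setminus\{j\}}(z_{j'}+z_{j'}^{-1})\Big)\prod_{j'\in C}z_{j'} \tag{1}$$

has nonnegative coefficients. For the second claim, consider each power of $w$ separately. ∎

For $p\in\mathbb N[X]$ with constant term $1$, let $[p]$ denote a term $\top\vee s$, where $s$ is negation-free and $s^+=p-1$. Its pair is $(p,0)$. By Proposition 6, the choice of $s$ does not matter up to $\Sigma_0$.

For an allocation $\mathbf S$, let $S_0$ be the set of unallocated items and put

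$$\theta_{\mathbf S}=[\ell_{S_0}]\wedge\bigwedge_{i=1}^m\Big((a_i\wedge[\ell_{S_i}])\vee(b_i\wedge[\ell_{S_i}q_i])\Big).$$

We call the $i$th disjunction *block* $i$. The term $\theta_{\mathbf S}$ can be constructed in polynomial time, using (1) and the identity $\ell_S-1=\sum_{j\in S}z_j\ell_{\{j'\in S:\,j'<j\}}$ for some order on $J$.

We say that a term $\theta$ **realizes** $D$ if

$$\theta^+=f_D:=\ell_J\prod_{i=1}^m(a_i+q_ib_i)\qquad\text{and}\qquad\theta^-=g_D:=\sum_{i=1}^m\bar a_i\bar b_i .$$

**Proposition 10.** *For every allocation $\mathbf S$, the term $\theta_{\mathbf S}$ realizes $D$.*

**Proof:** Block $i$ has the pair $(\ell_{S_i}(a_i+q_ib_i),\,\bar a_i\bar b_i)$, and the first conjunct has the pair $(\ell_{S_0},0)$. The sets $S_0,\dots,S_m$ partition $J$. ∎

Any two allocations therefore give a provenance law. The calculation does not use $x\bar x=0$, so these laws are safe even for inconsistent interpretations.

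### 3.2 An Example

**Example 11.** Let $m\ge3$. Index both the agents and the items by $\mathbb Z_m$, and give agent $i$ the single demand $\{i,i+1\}$. Then

$$q_i=1+w\,(z_i+z_{i+1}+z_i^2z_{i+1}+z_iz_{i+1}^2-z_iz_{i+1}).$$

In an allocation, every agent holds exactly one item. If agent $i$ holds $i+1$, then agent $i+1$ must hold $i+2$. So there are exactly two allocations, and they differ for all $m$ agents. Dropping the trivial conjunct $[1]$, we obtain the law $\lambda_m$:

$$\bigwedge_{i}\Big((a_i\wedge[1+z_i])\vee(b_i\wedge[(1+z_i)q_i])\Big)\ \approx\ \bigwedge_{i}\Big((a_i\wedge[1+z_{i+1}])\vee(b_i\wedge[(1+z_{i+1})q_i])\Big).$$

It has size $O(m)$, uses $3m+1$ letters, and contains no negation.

## 4 The Limits of Rewriting

A derivation of $\lambda_m$ may pass through arbitrary terms, with negations, new letters and large redundant parts. We show that every one of these terms still determines an allocation.

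### 4.1 Skeletons

Let $\mathbf 1$ and $\mathbf 0$ be the all-true and the all-false assignment. Write $F(u)=u_{\mathbf 1}$ and $G(u)=u_{\mathbf 0}$. A term is **switching** if its truth values under $\mathbf 1$ and $\mathbf 0$ differ. The **skeleton** of a switching term consists of the switching nodes all of whose ancestors are switching.

Consider a binary switching node. Under one of the two assignments it is a false disjunction or a true conjunction, and both children agree with it. Under the other assignment, the agreeing children are exactly the switching ones. It follows that skeleton nodes are both $\mathbf 1$-active and $\mathbf 0$-active. It also follows that every switching node $u$ is of one of four kinds.

- A *leaf* labelled by a letter $x$. Then $F(u)=G(u)=x$.
- A *link*, with exactly one switching child $v$. Then $F(u)=hF(v)$ and $G(u)=h'G(v)$ for some nonzero $h,h'\in\mathbb N[X]$. This includes negations.
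- A *product fork*, with two switching children $v,v'$. Here $F(u)=F(v)F(v')$ and $G(u)=G(v)+G(v')$.
- A *sum fork*, with two switching children $v,v'$. Here $F(u)=F(v)+F(v')$ and $G(u)=G(v)G(v')$.

By induction, $G(u)$ has constant term $0$ for every switching $u$.

**Proposition 12.** *Let $\theta$ be switching, with $G(\theta)=\sum_{i\in I}a_ib_i$ for a non-empty set $I$. Suppose that none of the letters $a_i,b_i$ with $i\in I$ divides $F(\theta)$. Then the sum forks in the skeleton of $\theta$ can be listed as $(u_i)_{i\in I}$ so that:*

(a) *$G(u_i)=a_ib_i$, the letter $a_i$ occurs in $F(u_i)$, and some skeleton leaf below $u_i$ is labelled $a_i$;*

(b) *$\prod_{i\in I}F(u_i)$ divides $F(\theta)$.*

**Proof:** First consider a switching term $v$ for which $G(v)$ is a single letter $x$. Its root is not a fork, and if it is a link then $h'=1$. By induction, the skeleton of $v$ is a path to a leaf labelled $x$, and $x$ divides $F(v)$. Call this observation $(*)$.

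Now use induction on $\theta$, whose root cannot be a leaf. If $|I|\ge2$, then $G(\theta)$ is irreducible in $\mathbb Z[X]$: as a polynomial in one of the $a_i$, it is linear with coprime coefficients.

Suppose the root is a link with switching child $v$. We claim that $h'=1$. For $|I|\ge2$ this follows from irreducibility. If $I=\{i\}$ and $h'\ne1$, then $G(v)$ is $a_i$ or $b_i$. By $(*)$ this letter divides $F(v)$ and hence $F(\theta)$, which is excluded. So $G(v)=G(\theta)$ and $F(v)$ divides $F(\theta)$, and the induction hypothesis applies to $v$.

Suppose the root is a product fork. Since all coefficients are nonnegative integers, $G(v)$ and $G(v')$ are the sums over two complementary non-empty subsets of $I$. As $F(\theta)=F(v)F(v')$, the induction hypothesis applies to both children and gives the claim.

Suppose the root is a sum fork. Then $G(\theta)$ is a product of two non-constant polynomials. Hence $I=\{i\}$, and the children have the $G$-values $a_i$ and $b_i$. Let $u_i$ be the root and apply $(*)$ to both children. ∎

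**Proposition 13.** *If $\theta$ realizes $D$, then Proposition 12 applies to it with $I=\{1,\dots,m\}$, and there is a unique allocation $\mathbf S(\theta)=(S_1,\dots,S_m)$ such that*

$$F(u_i)=\ell_{S_i}(a_i+q_ib_i)\qquad\text{for all } i.$$

*Moreover, $\mathbf S(\theta_{\mathbf S})=\mathbf S$.*

**Proof:** By Proposition 4(a), $\theta$ is true under $\mathbf 1$ with $F(\theta)=f_D$, and false under $\mathbf 0$ with $G(\theta)=\sum_i a_ib_i$.

The factors $1+z_j$ and $a_i+q_ib_i$ of $f_D$ are irreducible in $\mathbb Z[X]$, since each is monic and linear in one letter. They are pairwise non-associated, and none of them is a letter. So Proposition 12 applies.

The letter $a_i$ occurs in $F(u_i)$, and only one factor of $f_D$ contains it. By Proposition 12(b) and unique factorization in $\mathbb Z[X]$,

$$F(u_i)=\pm\,\ell_{S_i}(a_i+q_ib_i)$$

for unique, pairwise disjoint sets $S_i$. But $F(u_i)$ lies in $\mathbb N[X]$. Its coefficient at $a_i$ shows that the sign is positive. Its coefficient at $b_i$ shows that $\ell_{S_i}q_i\in\mathbb N[X]$. By Proposition 9, the sets $S_i$ form an allocation.

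In $\theta_{\mathbf S}$, the node $u_i$ is the root of block $i$. This gives the last claim. ∎

### 4.2 Properties of a Single Step

**Proposition 14.** *Let $\theta$ realize $D$, and let $\theta'$ arise from $\theta$ by one step with a provenance law that has at most $k$ letters. Then $\theta'$ realizes $D$, and $\mathbf S(\theta)$ and $\mathbf S(\theta')$ differ for at most $k$ agents.*

**Proof:** Let the step replace $\sigma(s)$ by $\sigma(t)$. By Proposition 5, $\theta'$ realizes $D$. Moreover, the root of the replaced occurrence and all nodes outside that occurrence keep their truth values and weights. We classify the agents by the position of $u_i$ in $\theta$.

*Case 1: $u_i$ lies outside the replaced occurrence.* In $\theta'$ it is still a sum fork of the skeleton, with the same $F$ and $G$. So $S_i$ is unchanged.

*Case 2: $u_i$ lies in the copy of $\sigma(x)$ substituted at a leaf of $s$, possibly as its root.* Let $\beta$ give each letter $y$ the truth value of $\sigma(y)$ under $\mathbf 0$. Since $u_i$ is $\mathbf 0$-active, this leaf of $s$ is $\beta$-active. We have $s_\beta=t_\beta$, so by Proposition 4(c) the term $t$ also has a $\beta$-active leaf labelled $x$.

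Consider the copy of $\sigma(x)$ at that leaf in $\theta'$. It contains a copy $u_i'$ of $u_i$ and, below it, a copy of the skeleton leaf labelled $a_i$. This leaf is $\mathbf 0$-active in $\theta'$, because the path to it satisfies the condition of Definition 3 in the surrounding context, in $t$, and in $\sigma(x)$.

Now $G(\theta')=\sum_{i'}a_{i'}b_{i'}$, so by Proposition 4(c) the term $\theta'$ has only one $\mathbf 0$-active leaf labelled $a_i$. By Proposition 12(a), that leaf belongs to the skeleton of $\theta'$. Hence so does its ancestor $u_i'$. This node is a sum fork with the same $F$ and $G$ as $u_i$, so again $S_i$ is unchanged.

*Case 3: $u_i$ is an inner node of $s$.* By Proposition 4(b), $F(u_i)$ lies in the $\mathbb Q$-algebra generated by the polynomials $F(\sigma(x))$, where $x$ ranges over the letters of $s$. This algebra has transcendence degree at most $k$. The polynomials $F(u_1),\dots,F(u_m)$ are algebraically independent, because their Jacobian with respect to $a_1,\dots,a_m$ is diagonal with the nonzero entries $\ell_{S_i}$. So at most $k$ agents fall under this case. ∎

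**Theorem 15.** *For $m\ge3$, every derivation of $\lambda_m$ from provenance laws uses a law with at least $m$ letters. In particular, the provenance laws have no basis with a bounded number of letters, and hence no finite basis.*

**Proof:** All terms in the derivation realize the demand system of Example 11. The two sides of $\lambda_m$ determine its two allocations. Some step must pass from one allocation to the other, and this changes the sets of all $m$ agents. Apply Proposition 14. ∎

Since $\lambda_m$ is safe for all interpretations, the laws that hold without the assumption of consistency have no finite basis either.

**Remark (quantifiers do not help).** Consider first-order rewriting schemes whose relation symbols are placeholders for formulae. Suppose that they preserve the number of proof trees in every context and every finite model. Erase all quantifiers, replace equalities by $\top$, and replace each atom by its relation symbol. On a one-element universe this preserves pairs of values. By the proof of Proposition 5, each scheme becomes a provenance law, and each step becomes a step. So schemes with fewer than $m$ placeholders cannot derive the instance of $\lambda_m$ in which each letter $x$ is a sentence $\exists y\,R_x(y)$.

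### 4.3 Other Semirings

A semiring is *positive* if it has no zero divisors and a sum is zero only when both summands are.

**Proposition 16.** *Let $K$ be a positive commutative semiring. If the laws of $K$ have a finite basis, then so do the identities of $(K,+,\cdot,0,1)$.*

**Proof:** Let $\Sigma$ be a finite basis. Take $s\approx t$ in $\Sigma$ and a truth assignment $\beta$ to its letters. By positivity, weights are nonzero in $K$ at $(1,\dots,1)$. Proposition 4(a) then shows that $s$ and $t$ have the same truth value under $\beta$, and that $s_\beta=t_\beta$ is an identity of $K$.

Let $E$ consist of these finitely many identities and the commutative semiring axioms. By Proposition 4(b), if a $\Sigma$-step takes $\theta$ to $\theta'$, then $E$ proves $F(\theta)=F(\theta')$.

Now let $p=p'$ be an identity of $K$, with $p,p'\in\mathbb N[X]$. If one side is the zero polynomial, then by positivity both are. Otherwise write both sides as terms in $\vee,\wedge,\top$, and replace each letter $x$ by $x\vee\neg x$. The latter term maps $(c,d)\in K^\pm$ to $(c+d,0)$, so we obtain a law of $K$. Its two sides have the $F$-values $p$ and $p'$. A derivation of this law from $\Sigma$ shows that $E$ proves $p=p'$. ∎

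Theorem 15 shows that the converse fails for $K=\mathbb N$.

**Corollary 17.** *The laws of $K$ have no finite basis if $K$ is the tropical semiring $([0,\infty],\min,+,\infty,0)$, the Viterbi semiring, or a commutative semiring into which $\mathbb N$ embeds. They have a finite basis if $K$ is a bounded distributive lattice.*

**Proof:** The identities of $(\mathbb N\cup\{\infty\},\min,+,\infty,0)$ have no finite basis [1]. By scaling and continuity, they are also the identities of the tropical semiring, to which the Viterbi semiring is isomorphic. Proposition 16 therefore applies. If $\mathbb N$ embeds into $K$, use Theorem 15.

For a bounded distributive lattice, $K^\pm$ is a De Morgan algebra. There are only three nontrivial varieties of these, namely the Boolean, Kleene and De Morgan algebras, and each is finitely based [13]. ∎

This covers all the examples in [8]. The lattices among them are the Boolean, fuzzy and access control semirings, and $\mathsf{PosBool}(X)$.

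## 5 Long Derivations

The laws in $\Sigma_0$ can move items one at a time.

**Proposition 18.** *If the allocation $\mathbf S'$ arises from the allocation $\mathbf S$ by giving one unallocated item to one agent, then $\theta_{\mathbf S}\approx\theta_{\mathbf S'}$ is derivable from $\Sigma_0$.*

**Proof:** Let $j$ be the item. For $[p]=\top\vee s$, law (W), a unit law and Proposition 6 give

$$(\top\vee z_j)\wedge[p]\ \approx\ \top\vee z_j\vee((\top\vee z_j)\wedge s)\ \approx\ [(1+z_j)p].$$

Use this to split $\top\vee z_j$ off the conjunct $[\ell_{S_0}]$. Distribute it over the agent's block by (W), and absorb it into the two brackets there. ∎

The *solution graph* of a CNF formula has the satisfying assignments as vertices, adjacent when they differ in one variable. Gopalan, Kolaitis, Maneva and Papadimitriou [7] proved that it is PSPACE-complete to decide whether two given solutions of a 3-CNF formula are connected, and that distances can be exponential. We encode solution graphs by allocations, in the spirit of Hearn and Demaine's constraint logic [12]. Long chains of agents make the encoding robust against steps that change several agents at once.

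**Theorem 19.**

(a) *Let $k$ be fixed, and let $\Sigma\supseteq\Sigma_0$ be a set of provenance laws with at most $k$ letters each. Then derivability from $\Sigma$ is PSPACE-hard.*

(b) *For every $n\ge1$ there is a law of size $n^{O(1)}$ that is derivable from $\Sigma_0$, such that every derivation of it from provenance laws with at most $n$ letters has at least $(2^n-1)/n$ steps.*

**Proof:** Fix $k$. Let $\Phi$ be a satisfiable CNF formula with $N$ variables. We may assume that every variable occurs and that no clause contains complementary literals.

For each occurrence $o$ of a literal, take items $o_0,\dots,o_{k+1}$. There are three types of agents.

- Each occurrence $o$ has $k+1$ *relays*. For $1\le d\le k+1$, relay $d$ has the single demand $\{o_{d-1},o_d\}$.
- Each clause has an agent with the single demand $\{o_0: o\text{ is in the clause}\}$.
- Each variable has an agent with the demand $\{o_{k+1},o'_{k+1}\}$ for every positive occurrence $o$ and every negative occurrence $o'$ of that variable.

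A solution $\gamma$ of $\Phi$ defines an allocation $\mathbf S_\gamma$. If $o$ is true under $\gamma$, the clause agent gets $o_0$ and relay $d$ gets $o_d$. If $o$ is false, relay $d$ gets $o_{d-1}$ and the variable agent gets $o_{k+1}$. Different solutions give different allocations. Write $\theta_\gamma$ for $\theta_{\mathbf S_\gamma}$.

*From paths to derivations.* Let $\gamma,\delta$ be adjacent solutions, and let $o$ be an occurrence that is true under $\gamma$ and false under $\delta$. Its clause contains a literal of another variable that is true under both, so the clause agent can release $o_0$. Relay $1$ then takes $o_0$ and releases $o_1$, and so on, until the variable agent takes $o_{k+1}$.

Once this has been done for all such $o$, the variable agent can release the last items of the occurrences that become true. We shift those chains in the opposite direction and reach $\mathbf S_\delta$. Every intermediate tuple is an allocation. By Proposition 18, $\theta_\gamma\approx\theta_\delta$ is derivable from $\Sigma_0$. The same then holds for any two connected solutions.

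*From derivations to paths.* In an arbitrary allocation, call $o$ *used* if its clause agent holds $o_0$, and *blocked* if its variable agent holds $o_{k+1}$. If $o$ is used, then every relay $d$ holds $o_d$ and not $o_{d-1}$. If $o$ is blocked, then every relay $d$ holds $o_{d-1}$. So if two allocations differ for at most $k$ agents, an occurrence that is used in the first is blocked in neither.

Say that a truth assignment *fits* an allocation if all occurrences that it makes false are blocked. Every allocation has a fitting assignment, since for each variable either all positive or all negative occurrences are blocked. Also, $\gamma$ fits $\mathbf S_\gamma$.

Suppose that two assignments fit two allocations that differ for at most $k$ agents. Each clause has an occurrence that is used in the first allocation, and this occurrence is true under both assignments. Hence every assignment on a shortest hypercube path between them satisfies $\Phi$. Their distance in the solution graph is therefore at most $N$.

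By Proposition 14, a $T$-step derivation of $\theta_\gamma\approx\theta_\delta$ from laws with at most $k$ letters now yields a path of length at most $NT$ from $\gamma$ to $\delta$.

The two directions give a polynomial-time reduction from connectivity in solution graphs, which proves (a).

For (b) we use a doubling construction as in [7]. Start with $\Phi_1=\neg y\vee y'$, whose solution graph is a path of length $2$. Suppose the solution graph of $\Phi_n$ is a path from $\gamma$ to $\delta$. To obtain $\Phi_{n+1}$, take new variables $y,y'$ and add the clause $\neg y\vee y'$, together with $y\vee\neg y'\vee L$ for each literal $L$ true under $\delta$. The new solution graph is a path through

$$(0,0,\gamma),\dots,(0,0,\delta),\ (0,1,\delta),\ (1,1,\delta),\dots,(1,1,\gamma).$$

Thus $\Phi_n$ has $2n$ variables and $O(n^2)$ clauses, and its path has length $2^{n+1}-2$. Take $k=n$ and the two ends of this path. Then $2nT\ge2^{n+1}-2$. ∎

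## 6 A Sentence and Its Negation

Let $s$ and $t$ be classically equivalent terms. Then $s^+t^-=0$, and under every truth assignment exactly one of $s^+$ and $t^-$ has a monomial whose tokens are all true. So the pair $(s^+,t^-)$ is consistent and complete, as the pair of a single sentence would be. These conditions do not guarantee that such a sentence exists.

**Theorem 20.** *The following problem is NP-hard, even when $s$ and $t$ are negation-free and classically equivalent. Given terms $s$ and $t$, decide whether there are a first-order sentence $\varphi$ and a model-compatible interpretation $\pi$ with $\pi[\![\varphi]\!]=s^+$ and $\pi[\![\neg\varphi]\!]=t^-$.*

**Proof:** Expanding the quantifiers turns $\varphi$ and $\pi$ into a term with the same pair. Conversely, every term is obtained in this way over a one-element universe. So the question is whether some term has the pair $(s^+,t^-)$.

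We reduce from Set Splitting, which is NP-complete [5]. Given subsets $C_1,\dots,C_r$ of $J$, each with at least two elements, it asks for a partition of $J$ into two parts that both meet every $C_e$.

Let $D$ have two agents, both with the demands $C_1,\dots,C_r$, and write $q=q_1=q_2$. By Propositions 10 and 13, some term realizes $D$ if and only if an allocation exists. This holds if and only if the sets can be split.

It remains to construct $s$ and $t$. Put $t=(a_1\vee b_1)\wedge(a_2\vee b_2)$, so that $t^-=g_D$. We have

$$f_D=\ell_J\,a_1a_2+\ell_Jq\,(a_1b_2+b_1a_2)+\ell_Jq^2\,b_1b_2 .$$

Expand $q$ and $q^2$ into the terms $1$, $w^e\kappa_{C_e}$ and $w^{e+e'}\kappa_{C_e}\kappa_{C_{e'}}$. For the second kind, apply (1) with any $j\in C_e$. For the third, choose distinct $j\in C_e$ and $j'\in C_{e'}$, and apply (1) twice. In polynomial time this gives a subtraction-free expression for $f_D$, that is, a negation-free term $s$ with $s^+=f_D$.

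The monomials $a_1a_2$, $a_1b_2$, $b_1a_2$ and $b_1b_2$ occur in $f_D$, and every monomial of $f_D$ is a multiple of one of them. Hence $s$ is classically equivalent to $t$. ∎

The three edges of a triangle cannot be split. They therefore give an explicit consistent and complete pair that belongs to no sentence under any model-compatible interpretation.

## 7 Conclusions

The equivalences recorded in [8] cannot be extended to a finite complete list of laws, whether provenance is measured by dual polynomials, proof counts, costs or confidence scores. For dual polynomials, a single cancellation rule closes the gap.

Our main argument relies on unique factorization in $\mathbb Z[X]$. It does not settle the finite basis question for coarser provenance semirings such as $\mathbb B[X]$. It would also be of interest to find an explicit infinite basis for the provenance laws.

## References

[1] L. Aceto, Z. Ésik, and A. Ingólfsdóttir. Equational theories of tropical semirings. *Theoretical Computer Science* 298:417–469, 2003.

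[2] Y. Amsterdamer, D. Deutch, and V. Tannen. On the limitations of provenance for queries with difference. In *TaPP*, 2011.

[3] G. Badia, C. Noguera, G. Petreni, A. Portone, and V. Tannen. Containment of conjunctive queries with negative information over semirings. arXiv:2610.27957, 2026.

[4] F. Campanini and A. Facchini. Factorizations of polynomials with integral non-negative coefficients. *Semigroup Forum* 99, 2019.

[5] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[6] F. Geerts and A. Poggi. On database query languages for K-relations. *Journal of Applied Logic* 8, 2010.

[7] P. Gopalan, P. G. Kolaitis, E. Maneva, and C. H. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM Journal on Computing* 38, 2009.

[8] E. Grädel and V. Tannen. Semiring provenance for first-order model checking. arXiv:1712.01980, 2017.

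[9] E. Grädel and V. Tannen. Provenance analysis for logic and games. arXiv:1907.08470, 2019.

[10] T. J. Green, G. Karvounarakis, and V. Tannen. Provenance semirings. In *PODS*, 2007.

[11] R. Gurevič. Equational theory of positive numbers with exponentiation is not finitely axiomatizable. *Annals of Pure and Applied Logic* 49, 1990.

[12] R. A. Hearn and E. D. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theoretical Computer Science* 343, 2005.

[13] J. A. Kalman. Lattices with involution. *Transactions of the American Mathematical Society* 87, 1958.

[14] A. J. Wilkie. On exponentiation: a solution to Tarski's high school algebra problem. *Quaderni di Matematica* 6, 2000.
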